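# Gap-Reducing Interior-Point Algorithms for Strictly Complementary Monotone Linear Complementarity Problems with $\Theta(\sqrt{\log(1/\varepsilon)})$ Worst-Case Asymptotic Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fang and Yu modified the Mizuno-Todd-Ye algorithm for the monotone linear complementarity problem (LCP) by giving the predictor the centering parameter $\sigma=2/3$ and letting the corrector reduce the duality gap. This paper determines what each modification achieves when its step is extended to the boundary of the neighborhood. We fix a strictly feasible monotone LCP with a strictly complementary solution and let the accuracy $\varepsilon$ tend to zero.

With the longest predictor, $O(\sqrt{\log(1/\varepsilon)})$ iterations suffice, and a linear program with two variables requires this many from almost every admissible starting point. Among all $\sigma\in[0,2/3]$, R-quadratic convergence of the gap is guaranteed exactly for $\sigma=0$ and $\sigma=1/2$, and that of the iterates exactly for $\sigma=1/2$.

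With the largest corrector, the gap converges Q-quadratically if the short predictor is kept. Deleting the predictor gives the classical largest step algorithm without safeguard. For every neighborhood radius up to $1/2$, we prove that it takes $O(\sqrt{\log(1/\varepsilon)})$ iterations and that an example attains this bound on an open set of starting points. That algorithm therefore need not converge with any order greater than one.

## 1. Introduction

Interior-point methods, whose modern study began with Karmarkar [1], are judged both by their polynomial complexity and by their asymptotic rate. The predictor-corrector algorithm of Mizuno, Todd, and Ye (MTY) [2] does well on both counts. It has $O(\sqrt nL)$-iteration complexity, and its duality gap converges quadratically for linear programming [3]. Ye and Anstreicher [4] extended this result to monotone LCPs with a strictly complementary solution. Without such a solution, a large class of Newton-based algorithms cannot converge superlinearly [5].

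Another line of work lets one full Newton step both restore centrality and reduce the gap. The *largest step algorithm* lowers the target of this step until the boundary of the neighborhood is reached. McShane [6] proved superlinear convergence. Gonzaga [7] obtained Q-quadratic convergence by adding a safeguard, and showed that the usual techniques cannot prove it for the original method; see also [8]. We know of no published result that decides whether the original method is quadratically convergent.

The iterates themselves have also been studied. Gonzaga and Tapia [9] proved that the MTY iterates approach the analytic center of the solution set, and Bonnans and Gonzaga [10] developed a general convergence theory for monotone LCP. Potra [11] gave sufficient conditions for superlinear convergence of the iterates. Lower bounds such as [12, 13] concern families of problems of growing dimension, and do not address the rate on a fixed problem.

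Fang and Yu [14] proposed an algorithm, IPCIP, that changes both MTY steps. Its predictor has the fixed centering parameter $2/3$, and its corrector aims at a smaller gap. Both steps are short, so the published algorithm cannot converge superlinearly (Remark 2.1). We ask how far it improves when either step is made as long as the neighborhood permits. For a fixed, strictly feasible monotone LCP with a strictly complementary solution, the answers are as follows.

1. The longest predictor gives a gap of at most $\exp(-\Omega(k^2))$ after $k$ iterations. This is tight in the worst case for every centering parameter in $(0,2/3]$ except $1/2$. For the value $1/2$, the iterates terminate or converge R-quadratically to the analytic center.
2. The largest corrector gives Q-quadratic convergence of the gap, because the short predictor acts as a safeguard. Without the predictor, the worst-case gap is again $\exp(-\Theta(k^2))$. This answers the question left by [7] in the negative and identifies the correct rate.

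Section 2 states the algorithms. Section 3 proves the upper bounds, using the separation into large and small variables from [7, 10]. Section 4 proves the matching lower bounds on a family of problems with $n=3$.

## 2. Description of the Algorithms

We seek $z=(x,y)\in R^n\times R^n$ with
$$y=Mx+h,\qquad x,y\ge0,\qquad x^Ty=0,$$
where $M$ is positive semidefinite but not necessarily symmetric. The set $S^+$ of points with $y=Mx+h$ and $x,y>0$ is assumed nonempty. Products, quotients, and roots of vectors are componentwise, $e$ is the vector of ones, and norms are Euclidean. Put
$$\mu=\frac{x^Ty}{n},\qquad \delta(z)=\Big\|\frac{xy}{\mu}-e\Big\|,\qquad \rho(\beta)=\{z\in S^+:\delta(z)\le\beta\}.$$

For $z\in S^+$ and $\sigma\in[0,1]$, the Newton direction solves
$$\Delta y=M\Delta x,\qquad y\Delta x+x\Delta y=\sigma\mu e-xy. \tag{2.1}$$
Write $z(\sigma,Q)=z+Q(\Delta x,\Delta y)$ and $\theta=1-Q(1-\sigma)$. The point $z'=z(\sigma,Q)$ satisfies
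$$x'y'=(1-Q)xy+Q\sigma\mu e+Q^2\Delta x\Delta y,\qquad \mu'=\theta\mu+\frac{Q^2\Delta x^T\Delta y}{n}\ge\theta\mu. \tag{2.2}$$
As in [14], set $r=1-1/(4\sqrt{2n})$.

*Remark 2.1.* IPCIP takes a predictor step $Q_k\le1/(8\sqrt n)$ and then a full Newton step with target $r(1-Q_k)\mu_k$. By (2.2), on every problem,
$$\mu_{k+1}\ge r(1-Q_k)\mu_k\ge(1-0.302/\sqrt n)\mu_k.$$
Thus the factor $1-1.168/\sqrt n$ claimed in [14, Remark 3.10] is not attained. The proof of Theorem 3.9 there bounds a minimum from below using only one of its two arguments. Since $(1-Q_k)\mu_k$ is negative for $Q_k>1$, our correctors use the actual gap of the predicted point.

### 2.1. Main Steps of Algorithm $P_\sigma$ (Longest Predictor)

*Step 0.* Fix $\sigma\in[0,2/3]$, take $z^0\in\rho(1/4)$, and put $k=0$.

*Step 1.* Stop if $\mu_k\le\varepsilon$.

*Step 2.* Let $Q_k$ be the supremum of the $Q\in[0,1/(1-\sigma)]$ such that $z^k(\sigma,Q')\in\rho(1/2)$ for all $Q'\in[0,Q]$. Put $\hat z^k=z^k(\sigma,Q_k)$.

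*Step 3.* Put $z^{k+1}=\hat z^k(r,1)$, increase $k$, and go to Step 1.

### 2.2. Main Steps of Algorithms $C$ and $LS_\beta$ (Largest Corrector)

Define
$$r_\beta(z)=\inf\{s\in[0,1]: z(s',1)\in\rho(\beta)\text{ for all }s'\in[s,1]\}.$$
Algorithm $C$ starts in $\rho(1/4)$ and replaces Steps 2 and 3 by
$$\hat z^k=z^k\Big(\frac23,\frac1{8\sqrt n}\Big),\qquad r_k=r_{1/4}(\hat z^k),\qquad z^{k+1}=\hat z^k(r_k,1).$$
Algorithm $LS_\beta$, where $0<\beta\le1/2$, starts in $\rho(\beta)$ and has no predictor:
$$r_k=r_\beta(z^k),\qquad z^{k+1}=z^k(r_k,1).$$
This is the largest step algorithm. It is often stated with the last target in place of $x^Ty/n$. The two quantities coincide when $M$ is skew-symmetric, as it is in Section 4.

Each search ends in the stated neighborhood or at a solution. In the latter case the algorithm terminates, and all later gaps are taken to be zero. Otherwise the new point lies on the boundary of the neighborhood, unless the search has exhausted the range of its parameter. Statements about $k\to\infty$ ignore Step 1.

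## 3. Convergence and Complexity Analysis

We first check that the $O(\sqrt nL)$ bound is preserved.

**Lemma 3.1.** *The algorithms are well defined and satisfy $\mu_{k+1}\le(1-\gamma/\sqrt n)\mu_k$, with $\gamma=2/9$ for $P_\sigma$, $\gamma=1/36$ for $C$, and $\gamma=\beta/5$ for $LS_\beta$. In $P_\sigma$ and $C$ one has $\mu_{k+1}\le\hat\mu_k\le\mu_k$. In $P_\sigma$ one has $\delta(z^k)\le0.188$ for $k\ge1$.*

*Proof.* If $f^Tg\ge0$, then $\|fg\|\le\|f+g\|^2/\sqrt8$ [2, Lemma 1], and also $f^Tg\le\|f+g\|^2/4$. Apply this to $f=\sqrt{y/x}\,\Delta x$ and $g=\sqrt{x/y}\,\Delta y$. For $z\in\rho(\beta)$ and $w=xy/\mu$,
$$\frac{\|f+g\|^2}{\mu}=n(1-\sigma)^2+\sigma^2\sum_i\frac{(1-w_i)^2}{w_i}\le\Gamma(\sigma):=n(1-\sigma)^2+\frac{\sigma^2\beta^2}{1-\beta}.$$
Hence
$$\|\Delta x\Delta y\|\le\Gamma(\sigma)\mu/\sqrt8,\qquad \Delta x^T\Delta y\le\Gamma(\sigma)\mu/4. \tag{3.1}$$
Note that $\delta(z')\le\|x'y'-\tau e\|/\tau$ whenever $0<\tau\le\mu'$. In each case below, (2.2) shows that the products stay positive along the step, so the variables do too.

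For the predictor, $\beta=1/4$ and $\sigma\le2/3$ give $Q^2\Gamma(\sigma)\le\frac43n(1-\theta)^2$. If $1-\theta\le1/(3\sqrt n)$, then $Q\le1$ and
$$\|x'y'-\theta\mu e\|\le\Big(\frac14+\frac4{27\sqrt8}\Big)\mu<\frac{\theta\mu}2.$$
These steps are therefore admissible. Moreover, $\mu'/\mu\le\theta+(1-\theta)^2/3\le1-\frac23(1-\theta)$ for all $\theta\in[0,1]$. This gives the stated factors for $\hat\mu_k/\mu_k$.

For a full step $z(s,1)$, we have $\mu'/\mu\le s+\Gamma(s)/(4n)$, and this bound increases with $s$. If $z\in\rho(1/2)$ and $s\in[r,1]$, then $\Gamma(s)\le1/32+s^2/2$, so
$$\delta(z')\le\frac{\Gamma(s)}{s\sqrt8}\le\frac{17}{32\sqrt8}<0.188.$$
For $s\le r$, we get $\mu'/\mu\le r+17/(128n)\le1$. This settles $P_\sigma$ and $C$.

For $LS_\beta$ and $s\ge1-\beta/(2\sqrt n)$, we have $\Gamma(s)\le9\beta/8<\sqrt8\,s\beta$. Thus $r_k\le1-\beta/(2\sqrt n)$, and $\mu_{k+1}/\mu_k\le1-\beta/(2\sqrt n)+9\beta/(32n)\le1-\beta/(5\sqrt n)$. □

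**From now on, the LCP is assumed to have a solution with $x+y>0$.** Constants in $O(\cdot)$ may depend on the problem, $\sigma$, and $\beta$. Constants in rates as $k\to\infty$ may also depend on $z^0$.

Exchanging $x_i$ and $y_i$, or replacing them by $x_i/s$ and $sy_i$ with $s>0$, preserves the products and commutes with the Newton steps.

**Lemma 3.2.** *After such changes of variables, the affine space $y=Mx+h$ becomes*
$$\{(e+a+Gy,\ y):a\in F,\ y\in F^\perp\}.$$
*Here $F$ is a subspace with $e\in F^\perp$, and $G:F^\perp\to F^\perp$ is linear with $y^TGy\ge0$. All solutions have $y=0$, and their analytic center is $z^*=(e,0)$.*

*Proof.* Exchange variables so that a strictly complementary solution is $(x^*,0)$ with $x^*>0$. The direction space $W$ of the affine space has dimension $n$, and $f^Tg\ge0$ for $(f,g)\in W$.

Let $F=\{a:(a,0)\in W\}$. For $(f,g)\in W$ and $a\in F$, the inequality $(f+sa)^Tg\ge0$ holds for all real $s$, so $g\in F^\perp$. By counting dimensions, the second components of $W$ fill $F^\perp$. Define $Gg$ as the unique vector in $F^\perp$ with $(Gg,g)\in W$.

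Every feasible point has $x^Ty=x^{*T}y+y^TGy$, so solutions have $y=0$. Their $x$-components form the set $(x^*+F)\cap R^n_+$, which is bounded because $F^\perp$ contains a positive vector. Take $x^*$ to be its analytic center, the maximizer of $\sum\log x_i$. Then $e/x^*\in F^\perp$. Rescale $x^*$ to $e$ and define $F$ and $G$ again in the new variables. □

A point of the affine space with $t=e^Ty/n>0$ now has coordinates $(a,b,t)$ given by
$$x=e+a+Gy,\qquad y=t(e+b).$$
The vectors $e$, $a\in F$, and $b\in F^\perp$ are mutually orthogonal. The vector $a$ measures the displacement from the center along the solution set. For bounded $a,b$ and small $t$,
$$t\le\mu=t(1+O(t)),\qquad \delta(z)=\|a+b+ab\|+O(t). \tag{3.2}$$

For $\beta<1$, let $D(\beta)$ be the set of such pairs $(a,b)$ with $e+a>0$, $e+b>0$, and $\|a+b+ab\|\le\beta$. It is compact, since the entries of $e+a$ and $e+b$ are at most $n$ and their products are at least $1-\beta$.

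If $z\in\rho(\beta)$ and $t$ is small, then $(a,b)\in D(\beta+O(t))$. Indeed, $0<e+b\le ne$ and $e^Tx=n+O(t)$, so $a,b$ are bounded. Also $x_i\ge(1-\beta)/n$, so $e+a>0$.

On $D(\beta)$, consider the linear map
$$F\times F^\perp\to R^n,\qquad (u,\zeta)\mapsto(e+b)u+(e+a)\zeta. \tag{3.3}$$
If its value is zero, the inner product with $u/(e+a)$ gives $u=0$, and then $\zeta=0$. The map is thus invertible, and its inverse is uniformly bounded on $D(\beta)$. Define $v\in F$ and $c\in F^\perp$ by
$$(e+b)v+(e+a)c=ab. \tag{3.4}$$
Then $v,c=O(\|a\|\|b\|)$, and summing the components gives $e^Tc=0$. Finally, put $d=\|a\|+\|b\|+t$.

**Lemma 3.3.** *Let $z\in\rho(1/2)$ with $t$ small. Uniformly for $\sigma\in[0,1]$ and $Q\in[0,3]$, the point $z'=z(\sigma,Q)$ satisfies*
$$a'=(1-Q\sigma)a+Q\sigma v+O(t), \tag{3.5}$$
$$\frac{t'}t=\theta+O(t),\qquad \frac{y'-t'e}{t}=(1-Q)b+Q\sigma c+O(t), \tag{3.6}$$
$$a'=(1-Q\sigma)a+O(d^2). \tag{3.7}$$
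*In particular, if $s/t$ exceeds a suitable constant, the full step $z(s,1)$ has*
$$b'=c+O(t/s). \tag{3.8}$$
*If $G=0$, then (3.2), (3.5), and (3.6) hold for all $t>0$ without error terms, and so does (3.8) for every $s>0$.*

*Proof.* Write the full Newton point as $(e+a+u+tG\zeta,\ t\zeta)$, with $u\in F$ and $\zeta\in F^\perp$. Dividing (2.1) by $t$ gives
$$(e+b)\big(u+tG(\zeta-e-b)\big)+\big(e+a+tG(e+b)\big)\zeta=\sigma\frac\mu t e. \tag{3.9}$$
This is an $O(t)$ perturbation of $(e+b)u+(e+a)\zeta=\sigma e$, and the perturbation vanishes if $G=0$. By (3.4), the unperturbed solution is $\sigma(v-a,\ e+c)$. Hence $(u,\zeta)=\sigma(v-a,\ e+c)+O(t)$. Since $a'=a+Qu$ and $y'/t=(1-Q)(e+b)+Q\zeta$, we obtain (3.5), (3.6), and (3.8).

In particular, $u=O(d)$ and $\zeta=\sigma e+O(d)$. Projecting (3.9) onto $F$ now gives $u+\sigma a=O(d^2)$, which proves (3.7). □

**Lemma 3.4.** *Let $(a,b)\in D(\beta)$ with $\beta\le0.51$. Put $A=\|a\|/\sqrt2$, $B=\|b\|/\sqrt2$, and $R=\sqrt{A^2+B^2}$. Then*

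(i) $R\le\beta/\sqrt2+\min\{AB,\ (1-\sqrt{1-\beta})^2\}\le0.451$;

(ii) $\sqrt{\|v\|^2+\|c\|^2}\le\|a\|B/(1-R)$.

*Proof.* For orthogonal vectors $f,g$, the positive and negative entries of $fg$ have equal total size. Thus
$$\|fg\|\le\sqrt2\sum_i\max\{f_ig_i,0\}\le\|f\|\|g\|/\sqrt2. \tag{3.10}$$
With $w=(e+a)(e+b)$, the arithmetic-geometric mean inequality gives $a_ib_i\le(\sqrt{w_i}-1)^2$. These upper bounds sum to at most $\beta^2/(1+\sqrt{1-\beta})^2=(1-\sqrt{1-\beta})^2$. Part (i) follows from (3.10) and $\sqrt2R=\|a+b\|\le\beta+\|ab\|$.

Next, $v+c=ab-bv-ac$, and each product has orthogonal factors. Therefore
$$\|v+c\|\le\|a\|B+B\|v\|+A\|c\|\le\|a\|B+R\|v+c\|,$$
which proves (ii). □

Define $\Phi(b)=-\sum_i\log(1+b_i)$. Since $e^Tb=0$, this function lies between two positive multiples of $\|b\|^2$ on each $D(\beta)$.

**Lemma 3.5.** *There are $\beta_0>1/2$ and $\kappa<1$ such that $e+c>0$ and $\Phi(c)\le\kappa\Phi(b)$ on $D(\beta_0)$.*

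*Proof.* Put $\bar x=e+a$, $\bar y=e+b$, $w=\bar x\bar y$, $\tilde w=\bar x(e+c)$, $u=v-a$, and $f=c-b$. Equation (3.4) becomes
$$\bar yu+\bar xf=e-w,\qquad\text{or equivalently}\qquad \bar yu=e-\tilde w. \tag{3.11}$$

On $D(1/2)$ we have $w_i>1/2$, because $e^Tw=n$. So $g=(e-w)/\sqrt w$ has norm at most $1/\sqrt2$. By (3.11), $U=\sqrt{\bar y/\bar x}\,u$ is orthogonal to $g-U$. Hence $\|2U-g\|=\|g\|$, and
$$1-\tilde w_i=\sqrt{w_i}\,U_i\le\tfrac12\big(1-w_i+\sqrt{w_i/2}\big)<\tfrac12.$$
By compactness, all $w_i$ and $\tilde w_i$ exceed a constant greater than $1/2$ on some $D(\beta_0)$ with $\beta_0>1/2$.

Let $\phi=f/\bar y$, so that $e+\phi=\tilde w/w$. Both $f$ and $b$ are orthogonal to $u$ and $\bar x$. Dividing the first equation of (3.11) by $\bar y$ and taking inner products with $f$ and $b$ gives
$$\sum_iw_i\phi_i^2=\sum_i\phi_i,\qquad b^T(\bar x\phi)=-\sum_i\frac{b_i^2}{\bar y_i}.$$
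The second identity implies $\|b\|=O(\|\phi\|)$. The first, together with $\log(1+s)\ge s-s^2/(2\min\{1,1+s\})$, implies
$$\Phi(b)-\Phi(c)=\sum_i\log(1+\phi_i)\ge\sum_iw_i\phi_i^2\Big(1-\frac1{2\min\{w_i,\tilde w_i\}}\Big).$$
The right side is at least a positive multiple of $\|\phi\|^2$, and hence of $\Phi(b)$. □

**Lemma 3.6.** *At a point with $d$ small, the predictor of $P_\sigma$ has $\theta=O(d)$. If $\sigma=0$, it has $\theta=O(t)$.*

*Proof.* Consider any step with $\theta\in[Kd,1]$, where $K$ is a large constant. Lemma 3.3 gives $\theta t/2\le t'\le2t$, $a'=O(d)$, and $b'=O(1/K)$. For large $K$ and small $d$, the point is positive and belongs to $\rho(1/2)$ by (3.2). So the search does not stop before $\theta=Kd$.

If $\sigma=0$, then $1-Q=\theta$. For $\theta\ge Kt$, (3.6) gives $\|b'\|\le2\|b\|+O(1/K)$, and the same argument applies. □

The upper bounds can now be proved.

**Theorem 3.7.** *Let the monotone LCP be strictly feasible and have a strictly complementary solution. Unless $P_\sigma$ terminates, its iterates converge to the analytic center $z^*$, and the following hold.*

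(i) *For every $\sigma\in[0,2/3]$, the ratio $\mu_{k+1}/\mu_k$ tends to zero at least geometrically. Hence $\mu_k\le\exp(-\Omega(k^2))$.*

(ii) *For $\sigma=0$, $\mu_{k+1}=O(\mu_k^2)$.*

(iii) *For $\sigma=1/2$, $\mu_k+\|z^k-z^*\|\le\exp(-\Omega(2^k))$.*

*Proof.* Take $k$ large and omit its index. Hats refer to the predicted point, and plus signs to the next iterate.

By Lemma 3.1, $(a,b)\in D(0.19)$, so Lemma 3.4(i) gives $R\le0.15$. Since $0\le Q\sigma\le2$, equation (3.5) and Lemma 3.4(ii) give
$$\hat A\le A+\frac{2AB}{1-R}+O(t)\le A+0.353B+O(t)\le1.061R+O(t).$$
In particular, $\hat A\le0.16$. Since $(\hat a,\hat b)\in D(0.51)$, Lemma 3.4(i) gives $\hat R\le0.51/\sqrt2+0.16\hat R$, so $\hat R\le0.43$.

The corrector satisfies
$$a^+=(1-r)\hat a+r\hat v+O(\hat t),\qquad b^+=\hat c+O(\hat t). \tag{3.12}$$
As $1-r\le0.177$ and $\hat t=O(t)$, it follows that
$$R^+\le\Big(0.177+\frac{0.43}{0.57}\Big)\hat A+O(t)\le0.99R+O(t).$$
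The sequence $t_k\le\mu_k$ tends to zero at least geometrically, and therefore so does $d_k$. Since $\|z^k-z^*\|=O(d_k)$, the iterates converge to $z^*$. Lemma 3.6 and (3.6) now give (i) and (ii).

For $\sigma=1/2$ we have the identity $1-Q\sigma=\theta$. By (3.7) and Lemma 3.6, $\hat a=O(d^2)$. Also $\hat t=O(td)$. Equation (3.12) then gives $d^+=O(\|\hat a\|+\hat t)=O(d^2)$, which proves (iii). □

*Remark 3.8.* Part (ii) is the analogue of the result in [4]. Part (iii) has a different cause. To first order, the step length $1/(1-\sigma)$ removes the gap, and the step length $1/\sigma$ removes the displacement $a$. They agree exactly when $\sigma=1/2$.

**Theorem 3.9.** *Under the assumptions of Theorem 3.7, Algorithm $C$ satisfies $\mu_{k+1}=O(\mu_k^2)$.*

*Proof.* On $D(0.51)$, Lemma 3.4 gives $\|v\|\le0.83\|a\|$. Thus every step with $Q\sigma\le1$ satisfies
$$\|a'\|\le(1-0.17Q\sigma)\|a\|+O(t).$$
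Both steps of $C$ are of this kind, and the predictor has $Q\sigma=1/(12\sqrt n)$. Hence $\hat a_k$, $\hat v_k$, and $\hat c_k$ tend to zero.

For a large constant $K$ and $s\in[K\hat t_k,1]$, the point $\hat z^k(s,1)$ therefore has $a'=o(1)$ and $b'=o(1)+O(1/K)$. It belongs to $\rho(1/4)$ for large $k$. So $r_k\le K\hat t_k$, and (3.6) gives the result. □

**Theorem 3.10.** *Under the assumptions of Theorem 3.7, Algorithm $LS_\beta$ satisfies $\mu_k\le\exp(-\Omega(k^2))$ for every $\beta\in(0,1/2]$.*

*Proof.* Let $z\in\rho(\beta)$ with $t$ small, and let $s\in[\sqrt t,1]$. By Lemma 3.3, the point $z'=z(s,1)$ has
$$a'=(1-s)a+O(\|b\|+t),\qquad b'=c+O(\sqrt t)=O(\|b\|+\sqrt t).$$
Since $\|a\|\le\beta+O(\|b\|+t)$, we obtain $\delta(z')\le(1-s)\beta+O(\|b\|+\sqrt t)$. Lemma 3.5 gives $y'>0$, so $z'\in\rho(\beta)$ whenever $\delta(z')\le\beta$. Consequently,
$$r_\beta(z)=O(\|b\|+\sqrt t). \tag{3.13}$$

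Assume that the algorithm does not terminate. Discard finitely many iterations and put $\ell_k=\log(1/\mu_k)>0$. Call iteration $k$ *fast* if $r_k<\sqrt{t_k}$, and *slow* otherwise. A fast iteration has $\mu_{k+1}=O(\mu_k^{3/2})$, and therefore
$$\ell_{k+1}\ge\tfrac43(\ell_k+1).$$
A slow iteration satisfies $\Phi(b_{k+1})\le\kappa\Phi(b_k)+O(\sqrt{t_k})$, by (3.8) and Lemma 3.5.

The gaps decrease at least geometrically. After $i$ consecutive slow iterations we thus have $\|b\|+\sqrt t\le K\kappa_1^i$, where $K$ and $\kappa_1<1$ do not depend on where the run began. By (3.13) and Lemma 3.1, the next iteration increases $\ell$ by at least
$$\max\Big\{\frac{\beta}{5\sqrt n},\ i\log\frac1{\kappa_1}-O(1)\Big\}\ge\gamma(2i+1),$$
for a constant $\gamma\in(0,1]$. Hence $j$ consecutive slow iterations increase $\ell$ by at least $\gamma j^2$.

Divide the iterations into blocks, each consisting of $j\ge0$ slow iterations followed by a fast one. By the Cauchy-Schwarz inequality, such a block changes $\ell$ to a value
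$$\ell'\ge\frac43\Big(\ell+\frac{\gamma(j+1)^2}2\Big)\ge\Big(\sqrt\ell+(j+1)\sqrt{\gamma/6}\Big)^2.$$
After complete blocks containing $N$ iterations in total, followed by $j$ slow iterations, we therefore have
$$\ell\ge\gamma N^2/6+\gamma j^2\ge\gamma(N+j)^2/7.\qquad\square$$

## 4. Examples and Lower Bounds

All the lower bounds use the following problem, in which $\omega$ is a fixed real number:
$$M=\begin{pmatrix}0&5&-4\\-5&0&\omega\\4&-\omega&0\end{pmatrix},\qquad h=\begin{pmatrix}0\\6\\-3\end{pmatrix}. \tag{4.1}$$
It is strictly feasible at $x=(1,s,s)^T$ for small $s>0$. The pair $x=(1,0,0)^T$, $y=(0,1,1)^T$ is a strictly complementary solution. For $\omega=0$, it is the optimality system of the linear program
$$\min\{6x_2-3x_3:\ 5x_2-4x_3\ge0,\ x_2,x_3\ge0\}.$$

After exchanging the variables with indices 2 and 3, the equations read
$$y_1=5y_2-4y_3,\qquad x_2=6-5x_1+\omega y_3,\qquad x_3=4x_1-3-\omega y_2. \tag{4.2}$$
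Put
$$p=\tfrac7{10}(1,-5,4)^T,\qquad q=\tfrac79(-3,1,2)^T.$$
The vectors $e,p,q$ are mutually orthogonal, and
$$pq=p+q,\qquad\|p\|^2=20.58,\qquad\|q\|^2=686/81.$$
System (4.2) has the form of Lemma 3.2 with $F=\operatorname{span}\{p\}$, and $G=0$ if $\omega=0$. Since $M$ is skew-symmetric, $\mu=t$, and every step has $\mu'=\theta\mu$.

Write $a=\xi p$ and $b=\eta q$. The map (3.3) sends $(p,q)$ to $(1+\xi+\eta)(p+q)$, while $ab=\xi\eta(p+q)$. Hence
$$v=\chi p,\qquad c=\chi q,\qquad\chi=\frac{\xi\eta}{1+\xi+\eta}, \tag{4.3}$$
$$\|a+b+ab\|^2=\|p\|^2\xi^2(1+\eta)^2+\|q\|^2\eta^2(1+\xi)^2. \tag{4.4}$$
Open sets below are relative to the affine space (4.2).

### 4.1. The Longest Predictor

**Theorem 4.1.** *Let $\sigma\in[0,2/3]$ with $\sigma\ne1/2$, and suppose that $\omega\ne0$ if $\sigma=0$. There is a nonempty open set of starting points in $\rho(1/4)$ from which $P_\sigma$, applied to (4.1), never terminates and satisfies*
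$$\|z^k-z^*\|=\exp(-\Theta(k)).$$
*If $\sigma>0$, then also $\mu_k=\exp(-\Theta(k^2))$.*

*Proof.* For a small $\epsilon_0>0$, consider the region
$$0<|\xi|<\epsilon_0,\qquad|\xi|/2<|\eta|<3|\xi|,\qquad0<t<\xi^2. \tag{4.5}$$
It is a nonempty open subset of $\rho(1/4)$. We show that it is invariant.

In this region $\chi=O(\xi^2)$, and Lemma 3.6 gives $\theta=O(|\xi|)$. Put $\nu=(1-2\sigma)/(1-\sigma)$, so that $0<|\nu|\le1$. Since $Q=(1-\theta)/(1-\sigma)$, Lemma 3.3 gives
$$\hat\xi=\nu\xi+O(\xi^2),\qquad\frac{\hat y-\hat te}{t}=-\frac{\sigma}{1-\sigma}\eta q+O(\xi^2). \tag{4.6}$$

The predicted point is not a solution. For $\sigma>0$, (4.6) shows that $\hat y\ne0$. For $\sigma=0$, the equality $\hat y=0$ would force $Q=1$, and then $\Delta x=0$ by (2.1). Equation (4.2) would give $\omega y_2=0$, which is impossible.

Thus $\theta>0$ and $\delta(\hat z)=1/2$. By (4.4),
$$|\hat\eta|=\eta_*+O(|\xi|),\qquad\eta_*=\frac1{2\|q\|}=0.1718\ldots$$
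For $\sigma>0$, the left side of the second equation in (4.6) is $\theta\hat\eta q$, so
$$\theta=\Theta(|\xi|). \tag{4.7}$$

By (3.12) and (4.3), the corrector gives
$$\xi^+=\hat\xi\,\frac{(1-r)(1+\hat\xi)+\hat\eta}{1+\hat\xi+\hat\eta}+O(t),\qquad\eta^+=\frac{\hat\xi\hat\eta}{1+\hat\xi+\hat\eta}+O(t). \tag{4.8}$$
Here $1-r=1/(4\sqrt6)=0.1020\ldots$. Up to errors $O(|\xi|)$, the pair $\big(|\xi^+/(\nu\xi)|,\ |\eta^+/\xi^+|\big)$ therefore equals
$$(0.233\ldots,\ 0.627\ldots)\ \text{ if }\hat\eta>0,\qquad(0.084\ldots,\ 2.46\ldots)\ \text{ if }\hat\eta<0.$$
For small $\epsilon_0$, it follows that
$$0.08|\nu||\xi|\le|\xi^+|\le0.24|\xi|,\qquad|\xi^+|/2<|\eta^+|<3|\xi^+|.$$
Also $t^+=r\theta t=O(|\xi|^3)$, so $t^+<(\xi^+)^2$. This proves invariance.

We conclude that $|\xi_k|=\exp(-\Theta(k))$, and $\|z^k-z^*\|$ has the same order as $|\xi_k|$. For $\sigma>0$, multiplying the ratios $\mu_{k+1}/\mu_k=r\theta_k$ and using (4.7) gives the last assertion. □

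For the centering parameter of [14], the slow rate occurs from almost every starting point.

**Theorem 4.2.** *Apply $P_{2/3}$ to (4.1) with $\omega=0$. Let $z^0\in\rho(1/4)$ satisfy $x^0_1\ne1$ and $x^0_2\ne x^0_3$ in the original variables. Then $\mu_k=\exp(-\Theta(k^2))$, so reaching $\mu_k\le\varepsilon$ takes $\Theta(\sqrt{\log(1/\varepsilon)})$ iterations as $\varepsilon\to0$.*

*Proof.* The hypothesis says that $\xi\eta\ne0$. We show that an iteration preserves this property. Since $G=0$, all $O(t)$ terms vanish.

Lemma 3.4(i) gives $\|a\|,\|b\|\le0.276$. Hence
$$|\xi|\le0.061,\qquad|\eta|\le0.095,\qquad|\chi|\le0.113|\xi|,\qquad|\chi|\le0.073|\eta|.$$
Put $m=2Q/3\in[0,2]$. The value $m=2$ would give $\hat y=2t(\chi-\eta)q$, which has a negative entry. Thus $m<2$, $\delta(\hat z)=1/2$, and
$$\hat\xi=(1-m)\xi+m\chi,\qquad\hat\eta=\frac{(1-3m/2)\eta+m\chi}{1-m/2}.$$
In particular, $|\hat\xi|\le0.075$. By (4.8), the equality $\xi^+\eta^+=0$ can occur only in the following two cases.

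If $\hat\xi=0$, then $m=1/(1-\chi/\xi)\in[0.898,1.128]$. This gives $|\hat\eta|\le(0.692+0.083)(0.095)/0.436<0.17$. Therefore $\delta(\hat z)=\|q\||\hat\eta|<1/2$, a contradiction.

If $\hat\eta=0$ or $\hat\eta=-(1-r)(1+\hat\xi)$, then $-0.11\le\hat\eta\le0$. By (4.4),
$$\delta(\hat z)^2\le20.58(0.075)^2+8.47(0.11\cdot1.075)^2<0.24,$$
again a contradiction.

Thus $\xi_k\eta_k\ne0$ and $\delta(\hat z^k)=1/2$ for all $k$. The proof of Theorem 3.7 gives $\xi_k,\hat\xi_k\to0$, so $|\hat\eta_k|\to\eta_*$. By (4.8), the first two conditions in (4.5) eventually hold. The third was needed only to control error terms that vanish here, since the recurrence for $(\xi,\eta,\theta)$ does not depend on $t$. The proof of Theorem 4.1 therefore applies from that iteration on. □

### 4.2. The Largest Step Algorithm

**Theorem 4.3.** *Let $\beta\in(0,1/2]$, $\omega\in R$, and $\lambda=\beta/(\beta+\|p\|)$. There is a nonempty open set of starting points in $\rho(\beta)$ from which $LS_\beta$, applied to (4.1), never terminates and satisfies*
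$$\lim_{k\to\infty}\frac{r_{k+1}}{r_k}=\lambda,\qquad\lim_{k\to\infty}\frac{\log(1/\mu_k)}{k^2}=\frac12\log\frac1\lambda.$$
*In particular, the gap has neither Q-order nor R-order greater than one.*

*Proof.* For a small $\epsilon_0>0$, consider the points $z\in\rho(\beta)$ with
$$\xi>0,\qquad-\epsilon_0<\eta<0,\qquad0<t<\eta^4,\qquad\delta(z)>\beta-\eta^2. \tag{4.9}$$
This region has nonempty interior. To see this, fix such $\eta$ and $t$, and increase $\xi$ from $0$ to $1/\|p\|$. The point stays positive, and $\delta$ passes continuously from $O(|\eta|)$ to $1+O(|\eta|)$. It therefore takes values in $(\beta-\eta^2,\beta)$.

We show that the region is invariant. By (3.2), (4.3), and (4.4),
$$\xi=\frac{\beta}{\|p\|}(1-\eta)+O(\eta^2),\qquad\chi=\lambda\eta+O(\eta^2).$$
By (3.13), $r_\beta(z)\le K|\eta|$ for a constant $K\ge1$. For $s\in[\eta^2,K|\eta|]$, Lemma 3.3 shows that $z'=z(s,1)$ has
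$$\xi'=(1-s)\xi+O(\eta^2),\qquad\eta'=\lambda\eta+O(\eta^2).$$
Substitution into (4.4) gives
$$\delta(z')=\|p\|\xi'(1+\eta')+O(\eta^2)=\beta\big(1-s+(1-\lambda)|\eta|\big)+O(\eta^2). \tag{4.10}$$

At $s=\eta^2$ this exceeds $\beta$. Hence $r_\beta(z)>\eta^2$, and the next iterate satisfies $\delta(z^+)=\beta$. We conclude from (4.10) that
$$r_\beta(z)=(1-\lambda)|\eta|+O(\eta^2),\qquad\eta^+=\lambda\eta+O(\eta^2).$$
Moreover, $\xi^+>0$ and $t^+=r_\beta(z)t=O(|\eta|^5)$, so $t^+<(\eta^+)^4$. Thus $z^+$ satisfies (4.9) when $\epsilon_0$ is small.

It follows that $\eta_k\to0$, $\eta_{k+1}/\eta_k\to\lambda$, and $r_{k+1}/r_k\to\lambda$. Hence $\log r_k=k\log\lambda+o(k)$. Summing this relation and using $\mu_{k+1}=r_k\mu_k$ proves the second limit. □

*Remark 4.4.* For $\omega\ne0$, the argument after (4.6) shows that the full affine-scaling step $z(0,1)$ never gives a solution. Adding a termination test at that point therefore does not remove the example.

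Table 1 collects the results. The upper bounds hold for every problem in the stated class and every admissible start. The lower bounds in the $\Theta$ entries are attained by (4.1).

**Table 1:** Iterations as $\varepsilon\to0$ on a fixed, strictly feasible monotone LCP with a strictly complementary solution.

| Algorithm | Worst-case iterations | Source |
|---|---|---|
| IPCIP as published | $\Omega(\log(1/\varepsilon))$, on every problem | Remark 2.1 |
| $P_\sigma$, $0<\sigma\le2/3$, $\sigma\ne1/2$ | $\Theta(\sqrt{\log(1/\varepsilon)})$ | Theorems 3.7, 4.1 |
| $P_0$ and $P_{1/2}$ | $O(\log\log(1/\varepsilon))$ | Theorem 3.7 |
| $C$ | $O(\log\log(1/\varepsilon))$ | Theorem 3.9 |
| $LS_\beta$, $0<\beta\le1/2$ | $\Theta(\sqrt{\log(1/\varepsilon)})$ | Theorems 3.10, 4.3 |

## 5. Conclusion

For strictly feasible monotone LCPs with a strictly complementary solution, the longest step along the predictor of Fang and Yu leads to a worst-case asymptotic count of $\Theta(\sqrt{\log(1/\varepsilon)})$ iterations. The largest gap-reducing corrector, used alone, leads to the same count. Thus the safeguard cannot simply be omitted from the quadratic convergence theorem for the largest step algorithm.

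These lower bounds concern the stated step rules, and two small changes avoid them. One may replace the centering parameter $2/3$ by $1/2$, or keep the short predictor in front of the largest corrector. The first gives R-quadratic convergence of the gap and the iterates, and the second gives Q-quadratic convergence of the gap. Both retain the $O(\sqrt nL)$ bound.

## References

[1] N. Karmarkar, "A new polynomial-time algorithm for linear programming," *Combinatorica*, vol. 4, pp. 373–395, 1984.

[2] S. Mizuno, M. J. Todd, and Y. Ye, "On adaptive-step primal-dual interior-point algorithms for linear programming," *Mathematics of Operations Research*, vol. 18, pp. 964–981, 1993.

[3] Y. Ye, O. Güler, R. A. Tapia, and Y. Zhang, "A quadratically convergent $O(\sqrt nL)$-iteration algorithm for linear programming," *Mathematical Programming*, vol. 59, pp. 151–162, 1993.

[4] Y. Ye and K. Anstreicher, "On quadratic and $O(\sqrt nL)$ convergence of a predictor-corrector algorithm for LCP," *Mathematical Programming*, vol. 62, pp. 537–551, 1993.

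[5] R. D. C. Monteiro and S. J. Wright, "Local convergence of interior-point algorithms for degenerate monotone LCP," *Computational Optimization and Applications*, vol. 3, pp. 131–155, 1994.

[6] K. McShane, "Superlinearly convergent $O(\sqrt nL)$-iteration interior-point algorithms for linear programming and the monotone linear complementarity problem," *SIAM Journal on Optimization*, vol. 4, pp. 247–261, 1994.

[7] C. C. Gonzaga, "The largest step path following algorithm for monotone linear complementarity problems," *Mathematical Programming*, vol. 76, pp. 309–332, 1997.

[8] C. C. Gonzaga and J. F. Bonnans, "Fast convergence of the simplified largest step path following algorithm," *Mathematical Programming*, vol. 76, pp. 95–115, 1997.

[9] C. C. Gonzaga and R. A. Tapia, "On the convergence of the Mizuno-Todd-Ye algorithm to the analytic center of the solution set," *SIAM Journal on Optimization*, vol. 7, pp. 47–65, 1997.

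[10] J. F. Bonnans and C. C. Gonzaga, "Convergence of interior point algorithms for the monotone linear complementarity problem," *Mathematics of Operations Research*, vol. 21, pp. 1–25, 1996.

[11] F. A. Potra, "Q-superlinear convergence of the iterates in primal-dual interior-point methods," *Mathematical Programming*, vol. 91, pp. 99–115, 2001.

[12] M. Mut and T. Terlaky, "A tight iteration-complexity upper bound for the MTY predictor-corrector algorithm via redundant Klee-Minty cubes," *Optimization Online*, 2014.

[13] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig, "Log-barrier interior point methods are not strongly polynomial," *SIAM Journal on Applied Algebra and Geometry*, vol. 2, pp. 140–178, 2018.

[14] D. Fang and Q. Yu, "An improved predictor-corrector interior-point algorithm for linear complementarity problems with $O(\sqrt nL)$-iteration complexity," *Journal of Applied Mathematics*, vol. 2011, Article ID 340192, 2011.
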